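\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\bm{x}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\hc}{\hat{\bm{c}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Noise models of the alpha-beta divergence for real and complex data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divergence is often chosen as a fitting criterion because it is the negative log-likelihood of some noise model. For non-negative data, alpha-beta divergences are linked in this way to the Tweedie distributions. This work finds the noise models of the alpha-beta divergence that Cruces recently introduced for real and complex vectors. In every dimension, a model exists if and only if $\beta(\alpha+\beta)\le 0$ or $(\alpha,\beta)=\pm(1,1)$. The models include a compound Poisson family with coupled norm and direction, whose maximum likelihood estimate is the closed-form alpha-beta centroid. The inverse Gaussian and the other non-Gaussian stable Tweedie models have no counterpart. We also determine exactly when the divergence identifies its model. In real dimension $d$, the compound Poisson model is unique if and only if $|\alpha|>\frac{d+1}{2}|\beta|$. For the beta divergence between complex scalars, this places a transition at the index $1/3$.
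\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} loss functions in signal processing encode an assumption about the noise. Least squares corresponds to Gaussian noise, the Kullback-Leibler (KL) divergence to Poisson counts, and the Itakura-Saito (IS) divergence to multiplicative gamma noise~\cite{Fevotte}. This correspondence tells us when a loss is appropriate, how to simulate data for it, and how to select its hyperparameters by maximum likelihood.

For non-negative data the correspondence is well understood. Regular exponential families are associated with Bregman divergences~\cite{Banerjee}, and the Tweedie distributions~\cite{Jorgensen} with beta divergences~\cite{Yilmaz}. A power transformation carries this link over to the alpha divergences~\cite{Dikmen} and to the alpha-beta (AB) family of~\cite{AB}.

Cruces~\cite{Cruces} has extended the AB family to complex vectors by adding an angular term to the divergence between norms, and has obtained its centroids in closed form. His construction is geometric, and it leaves open whether the resulting criteria are likelihoods. The results above do not decide this, because the angular term couples the direction of an observation with its norm. Phase-aware distributions~\cite{Magron,Nakashika}, cylindrical distributions~\cite{JW,AbeLey} and multivariate dispersion models~\cite{Jorgensen2} provide particular constructions. Among them, the laws of~\cite{JW,AbeLey} turn out to cover the IS line $\alpha+\beta=0$ for complex scalars. On uniqueness, the closest work is that of Labouriau~\cite{Labouriau}. For scalar location models, he showed that a real zero of the Fourier transform of the kernel yields several models with the same deviance.

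We settle both existence and uniqueness for all $(\alpha,\beta)$, all dimensions and all noise levels. Our non-uniqueness construction is a Mellin transform version of Labouriau's idea. To our knowledge, the compound Poisson models below, the non-existence result and the exact uniqueness threshold are new.

\section{Notation}
We work in $\R^d$, $d\ge1$. Complex vectors in $\Cx^m$ correspond to $d=2m$ with $\langle\bx,\bc\rangle=\re\{\bc^H\bx\}$. For an observation $\bx$ and a representative vector $\bc$, with directions $\hx=\bx/\|\bx\|$ and $\hc=\bc/\|\bc\|$, we write
\begin{equation}
r=\|\bx\|^\alpha,\qquad \bu=\bx^{(\alpha)}=r\hx,\qquad z=\langle\hx,\hc\rangle .
\end{equation}
The uniform probability on the unit sphere is $\sigma$, and $E_\sigma$ is the average over $\hx\sim\sigma$. We set
\begin{equation}
\rho=(d-1)/2 .
\end{equation}
Under $\sigma$, the cosine $z$ has a density proportional to $(1-z^2)^{\rho-1}$ if $d\ge2$, and it is uniform on $\{-1,1\}$ if $d=1$. The von Mises-Fisher law $\mathrm{vMF}(\hc,k)$ has a density proportional to $e^{kz}$ with respect to $\sigma$.

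For $p,q>0$, the AB divergence of~\cite{AB} is
\begin{equation}
D_{AB}^{(\alpha,\beta)}(p,q)=\frac{p^{\alpha+\beta}}{\beta(\alpha+\beta)}+\frac{q^{\alpha+\beta}}{\alpha(\alpha+\beta)}-\frac{p^\alpha q^\beta}{\alpha\beta}.
\end{equation}
Its limiting cases are
\[
\begin{array}{ll}
\alpha^{-2}D_{KL}(p^\alpha,q^\alpha) & \beta=0\ne\alpha,\\
\beta^{-2}D_{KL}(q^\beta,p^\beta) & \alpha=0\ne\beta,\\
\alpha^{-2}D_{IS}(p^\alpha,q^\alpha) & \alpha=-\beta\ne0,\\
\frac12\log^2(p/q) & \alpha=\beta=0,
\end{array}
\]
where $D_{KL}(p,q)=p\log(p/q)-p+q$ and $D_{IS}(p,q)=p/q-\log(p/q)-1$. The vector divergence of~\cite{Cruces} is
\begin{equation}\label{div}
D^{(\alpha,\beta)}(\bx,\bc)=D_{AB}^{(\alpha,\beta)}(\|\bx\|,\|\bc\|)+\|\bx\|^\alpha\|\bc\|^\beta(1-z).
\end{equation}

When $\alpha(\alpha+\beta)>0$, this divergence has a finite limit at the point $\bu=\bm0$, which is $\bx=\bm0$ for $\alpha>0$ and $\bx=\infty$ for $\alpha<0$. In all other cases it tends to infinity at $\bm0$ and at $\infty$. The sample space $\mathcal X$ is therefore taken to be $\R^d\setminus\{\bm0\}$, with the point $\bu=\bm0$ added when $\alpha(\alpha+\beta)>0$.

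\section{Noise models for alpha-beta divergences with complex arguments}
We begin with the definition of a noise model and recall the non-negative case. A decomposition of (\ref{div}) then reduces the problem to an integral equation, from which we obtain the existence and uniqueness theorems. The last two subsections deal with centroids and with the separable divergence.

\subsection{Noise models and the non-negative case}

\begin{definition}\label{def}
A noise model for $D^{(\alpha,\beta)}$ with dispersion $\phi>0$ is a family of probability measures on $\mathcal X$ of the form
\begin{equation}\label{model}
P_{\bc}(d\bx)=e^{-D^{(\alpha,\beta)}(\bx,\bc)/\phi}\,\mu(d\bx),\qquad \bc\ne\bm0,
\end{equation}
where the base measure $\mu$ is a positive Borel measure that does not depend on $\bc$.
\end{definition}

This is the usual form of a dispersion model~\cite{Jorgensen}. The measure $\mu$ may depend on $(\alpha,\beta,\phi)$, and we assume neither symmetry nor a Lebesgue density. The form (\ref{model}) is forced if the divergence and the likelihood are to rank candidate signals in the same order.

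\begin{proposition}
Let $f(\bx|\bc)>0$ be probability densities with respect to a common measure. Suppose that, for all finite sequences $\bx_n,\bc_n,\bc_n'$, the numbers
\[
\sum_n\big[D^{(\alpha,\beta)}(\bx_n,\bc_n)-D^{(\alpha,\beta)}(\bx_n,\bc_n')\big],\quad
\sum_n\log\frac{f(\bx_n|\bc_n')}{f(\bx_n|\bc_n)}
\]
have the same sign. Then $f$ defines a noise model for some $\phi>0$.
\end{proposition}

Indeed, these pairs of numbers form an additive subgroup of $\R^2$, since sequences can be concatenated and $\bc_n,\bc'_n$ exchanged. Two linearly independent pairs would generate a lattice, and a lattice meets every open quadrant. Hence the subgroup lies on a line of positive slope $1/\phi$. Sequences of length one then show that $\log f+D^{(\alpha,\beta)}/\phi$ does not depend on $\bc$.

For non-negative scalars and $\alpha\ne0$, the AB divergence is a multiple of a beta divergence between $p^\alpha$ and $q^\alpha$. It therefore corresponds to the Tweedie variance exponent $1-\beta/\alpha$~\cite{Yilmaz}. As $\beta/\alpha$ decreases from zero, one finds the Poisson, compound Poisson, gamma and tilted positive stable laws, with the inverse Gaussian at $\beta=-2\alpha$. For $\alpha=0$, the logarithm of the observation is Gaussian or tilted stable of index one~\cite[Ch.~4]{Jorgensen}. Thus every pair with $\alpha\beta\le0$ has a noise model on the half-line.

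\subsection{Decomposition of the divergence}
Suppose that $\gamma=\alpha\beta\ne0$, and define
\begin{equation}
w=1-\gamma(1-z).
\end{equation}
The two terms of (\ref{div}) that involve both arguments merge into one:
\begin{equation}\label{decomp}
D^{(\alpha,\beta)}(\bx,\bc)=A(\bx)+B(\bc)-\frac{\|\bc\|^\beta}{\gamma}\,rw .
\end{equation}
Here $B(\bc)=\|\bc\|^{\alpha+\beta}/(\alpha(\alpha+\beta))$, or $B(\bc)=\alpha^{-1}\log\|\bc\|$ if $\alpha+\beta=0$. Put
\begin{equation}\label{param}
a=\frac{\alpha+\beta}{\beta},\qquad t=\frac{\|\bc\|^\beta}{\phi|\gamma|},\qquad \kappa=(\phi|\gamma|)^{a-1}.
\end{equation}
Note that $a>1$ if $\gamma>0$ and $a<1$ if $\gamma<0$. Let $\nu=e^{-A/\phi}\mu$, with a constant factor also absorbed when $a=0$. The measures (\ref{model}) have unit mass exactly when, for all $t>0$ and all $\hc$,
\begin{align}
\textstyle\int e^{t r w}\,d\nu&=\exp(\kappa t^a/a) && (a>1),\label{Npos}\\
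\textstyle\int e^{-t r w}\,d\nu&=\exp(-\kappa t^a/a) && (a<1,\ a\ne0),\label{Nneg}\\
\textstyle\int e^{-t r w}\,d\nu&=t^{-\kappa} && (a=0).\label{Nzero}
\end{align}

The right-hand sides are Laplace transforms of Tweedie type. However, the variable that must follow a Tweedie law is now the product $rw$, and it must do so for every direction $\hc$. Finding $\nu$ is thus a multiplicative deconvolution under a positivity constraint. For $\gamma<0$ we have $1\le w\le1+2|\gamma|$, and the transfer function of this deconvolution is the entire function
\begin{equation}\label{Phi}
\Phi(s)=E_\sigma[w^{-s}].
\end{equation}

\subsection{Existence of noise models}

\begin{theorem}\label{thm:exist}
Let $d\ge1$ and $\phi>0$. The divergence $D^{(\alpha,\beta)}$ has a noise model if and only if
\begin{equation}\label{region}
\beta(\alpha+\beta)\le0\qquad\text{or}\qquad(\alpha,\beta)=\pm(1,1).
\end{equation}
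If (\ref{region}) fails and $d\ge2$, no measure $\mu$ normalizes (\ref{model}) even for all $\bc$ in a non-empty open set.
\end{theorem}

The Appendix contains the proof. It shows that the following laws, which we call canonical, are noise models. In cases 1 and 3 we set $\Lambda=\|\bc\|^{\alpha+\beta}/(\phi\alpha(\alpha+\beta))$.
\begin{enumerate}
\item \emph{Compound Poisson,} $\beta(\alpha+\beta)<0$. Let
\[
b=-a=|\alpha/\beta|-1>0,
\]
and draw $n\sim\mathrm{Poisson}(\Lambda)$. If $n=0$, put $\bu=\bm0$. Otherwise put $s=nb$ and draw
\begin{equation}\label{sampler}
\hx\sim\frac{w^{-s}}{\Phi(s)}\,\sigma,\qquad r\,|\,\hx\sim\mathrm{Gamma}(s,\ tw),
\end{equation}
where $s$ is the shape and $tw$ the rate.
\item \emph{Gamma,} $\alpha=-\beta\ne0$. Use (\ref{sampler}) with the fixed shape $s=\kappa=1/(\phi\alpha^2)$.
\item \emph{Poisson,} $\beta=0\ne\alpha$. Draw $n\sim\mathrm{Poisson}(\Lambda)$, put $r=\phi\alpha^2n$, and draw $\hx\sim\mathrm{vMF}(\hc,\alpha^2n)$.
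\item \emph{Log-normal,} $\alpha=\beta=0$. Draw independently $\log\|\bx\|\sim\mathcal N(\log\|\bc\|,\phi)$ and $\hx\sim\mathrm{vMF}(\hc,1/\phi)$.
\item \emph{Gaussian,} $\alpha=\beta=\pm1$. Draw $\bu\sim\mathcal N(\bc^{(\alpha)},\phi\mathbf I_d)$.
\end{enumerate}
For $d=2$, the direction in (\ref{sampler}) follows a Jones-Pewsey law~\cite{JP}. The pair $(r,\hx)$ in case 2 then follows the unskewed law of~\cite[Sec.~3.6]{AbeLey}, which reduces to that of~\cite{JW} for $s=1$.

Table~\ref{tab} applies the theorem to the divergences named in~\cite{Cruces}. Compared with non-negative data, the whole sector $\alpha\beta\le0$, $|\beta|>|\alpha|$ is lost. For $\gamma<0$ the reason is that $\Phi$, which is a Legendre function up to elementary factors, has zeros on the line $\re s=\rho$. For instance, when $d=3$,
\[
\Phi(s)=\frac{1-(1+2|\gamma|)^{1-s}}{2|\gamma|(s-1)} .
\]
The Mellin transform of a positive stable law has no zeros on that line, so the deconvolution is impossible.

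If the observation is placed in the second argument of the divergence, the duality $D^{(\alpha,\beta)}(\bc,\bx)=D^{(\beta,\alpha)}(\bx,\bc)$ shows that all our statements hold with $\alpha$ and $\beta$ exchanged.

\begin{table}
\caption{Noise models in real dimension $d$}
\label{tab}
\centering
\footnotesize
\setlength{\tabcolsep}{2.5pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\bf Divergence & $\bm{(\alpha,\beta)}$ & \bf Noise model & \bf Unique\\
\hline
Euclidean & $(1,1)$ & Gaussian & always\\
KL & $(1,0)$ & Poisson & always\\
Dual KL & $(0,1)$ & none & \\
Hellinger & $(\frac12,\frac12)$ & none & \\
IS, dual IS & $\pm(1,-1)$ & gamma & iff $\phi(d-1)\ne2$\\
Pearson $\chi^2$ & $(2,-1)$ & comp.\ Poisson & iff $d\le2$\\
Neyman $\chi^2$ & $(-1,2)$ & none & \\
Log-Euclid. & $(0,0)$ & log-normal & always\\
Alpha & $(\alpha,1-\alpha)$ & iff $\alpha\ge1$ & iff $(d-1)\alpha<d+1$\\
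Beta, $\tilde\beta\ne0$ & $(1,\tilde\beta-1)$ & iff $\tilde\beta\in(0,1]\cup\{2\}$ & iff $\tilde\beta>\frac{d-1}{d+1}$\\
\hline
\end{tabular}
\end{table}

\subsection{Uniqueness of the noise model}
On the half-line, the divergence and the dispersion determine the model, because a measure is determined by its Laplace transform. For complex data this can fail.

\begin{theorem}\label{thm:unique}
Let $d\ge1$ and $\phi>0$, and suppose that (\ref{region}) holds. The canonical model is the only noise model, except when
\begin{itemize}
\item[(i)] $\alpha\beta<0$ and $|\beta|<|\alpha|\le\frac{d+1}{2}|\beta|$, or
\item[(ii)] $\alpha=-\beta$ and $\phi\alpha^2(d-1)=2$.
\end{itemize}
In both exceptional cases, the base measures form an infinite-dimensional convex set, and infinitely many of them are rotation invariant.
\end{theorem}

This is also proved in the Appendix. The mechanism is as follows. A zero $\rho+i\lambda$ of $\Phi$ gives a signed measure
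\[
r^{\rho}\cos(\lambda\log r)\,\frac{dr}{r}\,d\sigma
\]
that contributes nothing to (\ref{Nneg}) or (\ref{Nzero}). Near $r=0$, the canonical compound Poisson measure is of order $r^b\,dr/r$. A small multiple of the oscillation can be added to it without losing positivity exactly when $b\le\rho$, which is condition (i). On the IS line the canonical measure is a pure power, and its exponent must equal $\rho$, which is condition (ii). The harder part of the proof shows that no perturbation of any kind is possible outside these cases.

In particular, models for real scalars are always unique. For the beta divergence between complex scalars, there is one model if $1/3<\tilde\beta\le1$, and there are infinitely many if $0<\tilde\beta\le1/3$. Every compound Poisson model loses its uniqueness in sufficiently high dimension.

\subsection{Centroids as maximum likelihood estimates}
For $\alpha\ne0$ and $E[\bu]\ne\bm0$, the minimizer of $E[D^{(\alpha,\beta)}(\bx,\bc)]$ found in~\cite[Thm.~1]{Cruces} reads, in the region (\ref{region}),
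\begin{equation}\label{centroid}
\bc_\star=\big(E[r]\,(1-\alpha\beta\,\xi)\big)^{1/\alpha}\frac{E[\bu]}{\|E[\bu]\|},\qquad
\xi=1-\frac{\|E[\bu]\|}{E[r]} .
\end{equation}
With sample averages over independent observations, (\ref{centroid}) is therefore the maximum likelihood estimate of $\bc$ in any noise model.

The models also explain the factor $1-\alpha\beta\xi$. Differentiating the logarithms of (\ref{Npos})--(\ref{Nzero}) with respect to $t$ gives
\begin{equation}\label{moments}
E_{\bc}[rw]=\|\bc\|^\alpha,\qquad \mathrm{Var}_{\bc}[rw]=\phi\alpha^2\|\bc\|^{\alpha-\beta}.
\end{equation}
These identities also hold in the Poisson case, where $w=1$. In a canonical model, $E_{\bc}[\bu]$ is a positive multiple of $\hc$, so that $E_{\bc}[rw]=E_{\bc}[r](1-\alpha\beta\xi)$. Hence the population centroid equals $\bc$, and the sample centroid is consistent by the law of large numbers. When $\alpha\beta\ne0$, the $\alpha$-mean of the norms alone is inconsistent for $\|\bc\|$, and the factor in (\ref{centroid}) removes exactly its asymptotic bias.

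\subsection{Separable and reweighted versions}
For the separable divergence $\sum_{i=1}^m D^{(\alpha,\beta)}(x_i,c_i)$, we apply Definition~\ref{def} on $\mathcal X^m$ with all $c_i\ne0$.

\begin{proposition}
The separable divergence has a noise model if and only if (\ref{region}) holds. The model is unique if and only if the scalar model is unique, with $d=1$ for real entries and $d=2$ for complex entries.
\end{proposition}

To prove this, note that products of scalar base measures are base measures. Conversely, let $\mu$ be a base measure on $\mathcal X^m$. Fixing $c_2,\dots,c_m$ and integrating their kernels over $x_2,\dots,x_m$ gives a scalar base measure. If there is only one such measure $\mu_1$, then $\mu(S\times\cdot)/\mu_1(S)$ is a base measure on $\mathcal X^{m-1}$ whenever $0<\mu_1(S)<\infty$, and $\mu(S\times\cdot)=0$ whenever $\mu_1(S)=0$. Induction gives $\mu=\mu_1^{\otimes m}$.

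Changing the weight of the angular term does not recover the lost sector. For $\omega>0$,
\begin{multline}
D_{AB}^{(\alpha,\beta)}(\|\bx\|,\|\bc\|)+\omega^2\|\bx\|^\alpha\|\bc\|^\beta(1-z)\\
=\omega^2D^{(\omega\alpha,\omega\beta)}\big(\bx^{(1/\omega)},\bc^{(1/\omega)}\big).
\end{multline}
The region $\beta(\alpha+\beta)\le0$ is thus unchanged, and the two Gaussian points move to $\alpha=\beta=\pm1/\omega$. An example is the compressed spectral loss used in speech enhancement~\cite{Braun},
\[
(1-\theta)\big(|x|^\alpha-|c|^\alpha\big)^2+\theta\,\big|x^{(\alpha)}-c^{(\alpha)}\big|^2 .
\]
Up to a constant factor, it has $\beta=\alpha$ and $\omega^2=\theta/\alpha^2$. By Theorem~\ref{thm:exist}, it is not a negative log-likelihood for any $0<\theta<1$.

We have not determined which angular penalties other than $1-z$ admit a noise model in the lost sector.

\newpage
\onecolumn
\appendix[Determining the noise models of the alpha-beta divergence]

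\subsection{Three auxiliary results}

\begin{lemma}\label{lem:landau}
Let $L(t)=\int e^{ty}\,\eta(dy)$, where $\eta$ is a positive measure on $\R$. Let $G$ be real-analytic on an open interval $I$. If $L=G$ on a non-empty open subinterval, then $L=G$ on $I$.
\end{lemma}
\begin{IEEEproof}
Let $I'$ be the interior of the interval where $L$ is finite. By analyticity, $L=G$ on $I\cap I'$. Landau's theorem states that the Laplace transform of a positive measure is singular at each finite endpoint of $I'$~\cite[Ch.~II, Thm.~5b]{Widder}. No such endpoint can therefore lie in $I$.
\end{IEEEproof}

Let $G_\ell$ be the Gegenbauer polynomial of degree $\ell$ for the sphere of $\R^d$, with $G_\ell(1)=1$. For a spherical harmonic $Y$ of degree $\ell$ and a continuous function $g$, the Funk-Hecke formula~\cite[Ch.~2]{AH} states that
\begin{equation}\label{FH}
\int g(\langle\hx,\hc\rangle)\,Y(\hc)\,d\sigma(\hc)=Y(\hx)\,E_\sigma[G_\ell(z)g(z)].
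\end{equation}
For $d=1$ this holds with $\ell\in\{0,1\}$ and $G_\ell(z)=z^\ell$. Spherical harmonics span a dense subspace of the continuous functions on the sphere.

For $q>0$, let $E_q$ be the average with respect to the density proportional to $(1-z^2)^{q-1}$ on $[-1,1]$. If $d\ge2$ and $g$ is smooth, Rodrigues' formula~\cite[Ch.~2]{AH} and $\ell$ integrations by parts give
\begin{equation}\label{Rod}
E_\sigma[G_\ell(z)g(z)]=C_\ell\,E_{\rho+\ell}[g^{(\ell)}(z)],\qquad C_\ell>0 .
\end{equation}

The next lemma expresses a classical property of the spherical functions of hyperbolic space, for which see~\cite{Helgason}. We include a direct proof.

\begin{lemma}\label{lem:zeros}
Let $\gamma<0$ and $\Phi_\ell(s)=E_\sigma[G_\ell(z)w^{-s}]$, so that $\Phi_0=\Phi$. Every zero of $\Phi_\ell$ with $\re s>0$ satisfies $\re s=\rho$. Moreover, $\Phi_\ell(\rho+i\lambda_\ell)=0$ for some real $\lambda_\ell\ne0$.
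\end{lemma}
\begin{IEEEproof}
For $d=1$ we have $2\Phi_\ell(s)=1+(-1)^\ell(1+2|\gamma|)^{-s}$, and both claims follow. For $d\ge2$, put $F_q(s)=E_q[w^{-s}]$. By (\ref{Rod}),
\[
\Phi_\ell(s)=C_\ell\,|\gamma|^\ell\,s(s+1)\cdots(s+\ell-1)\,F_{\rho+\ell}(s+\ell).
\]
It suffices to show that, for every $q>0$, the function $F_q$ has a zero, and that all its zeros are non-real and lie on $\re s=q$.

The function $F_q$ is entire, of exponential type, and positive on the real axis. If it had no zeros, Hadamard's factorization theorem would make $\log F_q$ affine. This is impossible, because $(\log F_q)''(0)$ is the variance of $\log w$, which is positive.

To locate the zeros, let $v=\cosh\tau-z\sinh\tau$ and $f(\tau)=E_q[v^{-s}]$. Define $\tau_0>0$ by $\tanh\tau_0=|\gamma|/(1+|\gamma|)$. At $\tau=\tau_0$, $v$ is a positive constant multiple of $w$, so $F_q(s)=0$ means $f(\tau_0)=0$. With primes denoting derivatives in $\tau$,
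\[
v''=v,\qquad (v')^2=v^2-(1-z^2),\qquad v'\coth\tau=v-\frac{z}{\sinh\tau}.
\]
With $g=v^{-s-1}$, these identities give
\[
(v^{-s})''+2q\coth\tau\,(v^{-s})'-s(s-2q)\,v^{-s}=\frac{s}{\sinh\tau}\big[2qz\,g-(1-z^2)\,\partial_zg\big].
\]
The right-hand side has zero $E_q$-average, because $\int_{-1}^1\partial_z[(1-z^2)^qg]\,dz=0$. Hence
\[
(\sinh^{2q}\!\tau\;f')'=s(s-2q)\sinh^{2q}\!\tau\;f,\qquad f(0)=1.
\]
If $f(\tau_0)=0$, multiplication by $\bar f$ and integration by parts yield
\[
s(s-2q)\int_0^{\tau_0}|f|^2\sinh^{2q}\!\tau\,d\tau=-\int_0^{\tau_0}|f'|^2\sinh^{2q}\!\tau\,d\tau .
\]
Thus $(s-q)^2=s(s-2q)+q^2$ is real. Since $s$ is not real, $\re s=q$.
\end{IEEEproof}

For a signed measure $\eta$ on $\R$, write $\tilde\eta(s)=\int e^{-sy}\eta(dy)$. The last lemma uses the Carleman transform argument from the theory of mean-periodic functions~\cite{Kahane}.

\begin{lemma}\label{lem:carleman}
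Let $b>0$, and let $\eta$ be a compactly supported signed measure such that $\tilde\eta$ has no zeros in $\re s\ge b$. Let $\Delta$ be a locally finite signed measure with $|\Delta|((-\infty,y])\le Ce^{by}$ for $y\le0$. If $\Delta*\eta=0$, then $\Delta=0$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta_-$ and $\Delta_+$ be the restrictions of $\Delta$ to $(-\infty,0]$ and $(0,\infty)$. The transform $\tilde\Delta_-$ is holomorphic in $\re s<b$ and bounded on the imaginary axis. The measure $\zeta=\Delta_-*\eta=-\Delta_+*\eta$ has support bounded on both sides, and $\tilde\Delta_-\tilde\eta=\tilde\zeta$ in $\re s<b$. The quotient $Q=\tilde\zeta/\tilde\eta$ therefore has no poles in $\re s<b$. It has none in $\re s\ge b$ by hypothesis, so it is entire.

By Lindel\"of's theorem, an entire quotient of entire functions of exponential type is of exponential type~\cite[Ch.~I]{Levin}. As $Q$ is bounded on the imaginary axis, the Phragm\'en-Lindel\"of principle gives $|Q(s)|\le C'e^{K|\re s|}$ for some $C',K$. By the Paley-Wiener-Schwartz theorem~\cite[Thm.~7.3.1]{Hormander}, $Q$ is the transform of a distribution supported in $[-K,K]$. This distribution has the same Fourier transform as $\Delta_-$, so the two coincide. The support of $\Delta$ is thus bounded below.

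Suppose that $\Delta\ne0$, and let $y_0=\min\operatorname{supp}\Delta$. Titchmarsh's theorem states that the minima of the supports add under convolution of non-zero compactly supported distributions~\cite[Thm.~4.3.3]{Hormander}. Apply it to $\eta$ and to the restriction of $\Delta$ to $[y_0,y_0+1]$. The rest of $\Delta$ does not affect the convolution near $y_0+\min\operatorname{supp}\eta$, so this point belongs to the support of $\Delta*\eta$. This is a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exist}: the canonical models}
Let $\gamma<0$. For $s>0$, define $h_s(r)=r^s/(\Gamma(s)\Phi(s))$. The gamma integral gives
\begin{equation}\label{block}
\iint e^{-trw}\,h_s(r)\,\frac{dr}{r}\,d\sigma(\hx)=t^{-s},
\end{equation}
and the integrand, once normalized, is the law (\ref{sampler}). Taking $s=\kappa$ solves (\ref{Nzero}), which is case 2.

If $a=-b<0$, take
\begin{equation}\label{canon}
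\nu=\delta_{\bu=\bm0}+h(r)\,\frac{dr}{r}\,d\sigma,\qquad h(r)=\sum_{n\ge1}\frac{(\kappa/b)^n}{n!}\,h_{nb}(r).
\end{equation}
The series converges for every $r$, because $\Phi(s)\ge(1+2|\gamma|)^{-s}$. By (\ref{param}), $\kappa t^{-b}/b=\Lambda$. By (\ref{block}), the $n$th term contributes $\Lambda^n/n!$ to the left-hand side of (\ref{Nneg}), and the atom contributes $1$. The total is $e^\Lambda$, as required. This is case 1.

If $\beta=0\ne\alpha$, put $n=r/(\phi\alpha^2)$. Up to a function of $\bx$ alone,
\begin{equation}\label{poisson}
-D^{(\alpha,0)}(\bx,\bc)/\phi=n\log\Lambda-\Lambda+\alpha^2nz .
\end{equation}
This is the log-likelihood of case 3, because the normalizing constant of $\mathrm{vMF}(\hc,\alpha^2n)$ does not depend on $\bc$. Cases 4 and 5 follow from
\[
D^{(0,0)}(\bx,\bc)=\tfrac12(\log\|\bx\|-\log\|\bc\|)^2+1-z,\qquad
D^{(\alpha,\alpha)}(\bx,\bc)=\tfrac12\|\bu-\bc^{(\alpha)}\|^2\quad(\alpha=\pm1).
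\]

\subsection{Proof of Theorem~\ref{thm:exist}: non-existence}
Suppose that $\beta(\alpha+\beta)>0$, that is, $\beta\ne0$ and $a=(\alpha+\beta)/\beta>0$. Assume that (\ref{model}) has unit mass for all $\bc$ in a non-empty open set, which for $d=1$ is $\R\setminus\{0\}$. Let $U$ be the set of directions of these vectors. It is open in the sphere, and its affine hull is $\R^d$. We show that $(\alpha,\beta)=\pm(1,1)$.

\medskip
\emph{The case $a>1$.} For each $\hc\in U$, equation (\ref{Npos}) holds on an interval of values of $t$, and hence for all $t>0$ by Lemma~\ref{lem:landau}. Write
\[
Z_{\hc}=rw=(1-\gamma)\|\bu\|+\gamma\langle\bu,\hc\rangle .
\]
Let $t\downarrow0$ in (\ref{Npos}). Monotone convergence on $\{Z_{\hc}<0\}$ and dominated convergence on its complement show that $\nu$ is a probability measure. Next, the integrable functions $(e^{tZ_{\hc}}-1)/t$ decrease to $Z_{\hc}$. Since $a>1$, their integrals tend to zero. Thus $Z_{\hc}$ is integrable with mean zero for every $\hc\in U$.

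Choose finitely many $\hc_j\in U$ and real numbers $p_j$ with $\sum_jp_j=1$ and $\sum_jp_j\hc_j=\bm0$. Then $(1-\gamma)\|\bu\|=\sum_jp_jZ_{\hc_j}$ has mean zero. The measure $\nu$ is not concentrated at $\bu=\bm0$, since the right-hand side of (\ref{Npos}) is not constant. Therefore $\gamma=1$, and (\ref{Npos}) becomes
\[
\int e^{\langle\bu,\by\rangle}d\nu=\exp(\kappa\|\by\|^a/a)
\]
for $\by$ in the open cone generated by $U$.

This identity holds for every $\by\ne\bm0$. For $d=1$ that is our assumption. For $d\ge2$, each $\by\ne\bm0$ lies on a line that meets the cone and avoids the origin, and Lemma~\ref{lem:landau} applies along that line. Consequently, the first coordinate $u_1$ has the cumulant generating function $\kappa|t|^a/a$ on all of $\R$. So $u_1$ has mean zero and a finite positive variance $V$, and $\kappa|t|^a/a=Vt^2/2+o(t^2)$. This forces $a=2$. Together with $\gamma=1$, it gives $\alpha=\beta=\pm1$.

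\medskip
\emph{The case $0<a<1$.} Here $\gamma<0$, and $r>0$ on $\mathcal X$. By Lemma~\ref{lem:landau}, equation (\ref{Nneg}) holds for all $t>0$ and $\hc\in U$. Since $w\le1+2|\gamma|$, it follows that $\int e^{-tr}d\nu<\infty$ for all $t>0$. The function
\[
\by\mapsto\int\exp\big(-t(1+|\gamma|)\,r+t|\gamma|\langle\bu,\by\rangle\big)\,d\nu
\]
is then finite and real-analytic on $\|\by\|<1+1/|\gamma|$. At $\by=\hc$ it equals the left-hand side of (\ref{Nneg}), so it is constant on $U$. For $d\ge2$ the sphere is connected, and analyticity extends (\ref{Nneg}) to every $\hc$. For $d=1$, $U$ is already the whole sphere.

Average (\ref{Nneg}) over $\hc\sim\sigma$, multiply by $t^{s-1}/\Gamma(s)$ with $s>0$, and integrate over $t>0$. Tonelli's theorem gives
\begin{equation}\label{mellin}
\Phi(s)\,T(s)=R(s),\qquad T(s)=\int r^{-s}d\nu,\qquad R(s)=\frac{\Gamma(1+s/a)}{\Gamma(1+s)}\Big(\frac a\kappa\Big)^{s/a}.
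\end{equation}
In particular, $T$ is finite for $s>0$, so it is holomorphic in $\re s>0$ and (\ref{mellin}) holds there. Positivity of $\nu$ gives $|T(s)|\le T(\re s)$, and therefore
\begin{equation}\label{ridge}
|R(s)|\,\Phi(\re s)\le|\Phi(s)|\,R(\re s).
\end{equation}
By continuity, (\ref{ridge}) holds on the closed half-plane $\re s\ge0$, where $R$ has no zeros. At the zero $s=\rho+i\lambda_0$ of Lemma~\ref{lem:zeros}, its left-hand side is positive and its right-hand side vanishes. This is a contradiction.

\medskip
\emph{The case $a=1$.} Now $\alpha=0$. Put $t=\|\bc\|^\beta/\phi$, $y=\beta^{-1}\log\|\bx\|$ and $\nu=\exp(-\|\bx\|^\beta/(\phi\beta^2))\,\mu$. The normalization condition is
\[
\int e^{t(y+z)}d\nu=R(t),\qquad R(t)=\exp(\beta^{-2}t\log t+kt),\qquad k=1+\beta^{-2}(\log\phi-1).
\]
It extends to all $t>0$ by Lemma~\ref{lem:landau}. Since $\hx$ is bounded, the left-hand side is real-analytic in $\hc$, and the identity extends to all $\hc$ as before. Averaging over $\hc$ gives
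\[
\Psi(t)\int e^{ty}d\nu=R(t),\qquad\Psi(t)=E_\sigma[e^{tz}],
\]
first for $t>0$ and then for $\re t>0$. The function $R$ extends continuously and without zeros to $\re t\ge0$, with $R(0)=1$. Thus (\ref{ridge}) holds with $\Psi$ in place of $\Phi$, and $\Psi$ has no zeros on the imaginary axis. However, $\Psi(i\lambda)=\Gamma(d/2)(2/\lambda)^{d/2-1}J_{d/2-1}(\lambda)$ for $\lambda>0$, and the Bessel function $J_{d/2-1}$ has positive zeros. This contradiction completes the proof of Theorem~\ref{thm:exist}.

\subsection{Proof of Theorem~\ref{thm:unique}}
Condition (i) is equivalent to $a=-b<0$ with $b\le\rho$. Condition (ii) is equivalent to $a=0$ with $\kappa=\rho$.

\medskip
\emph{The exceptional cases.} Both conditions imply $\rho>0$, so $d\ge2$. Let $h$ be the density of the canonical $\nu$ on $\{r>0\}$ with respect to $r^{-1}dr\,d\sigma$. There is an $\epsilon_0>0$ such that $h(r)\ge\epsilon_0r^\rho$ for all $r>0$. In case (ii), this holds because $h=h_\rho$. In case (i), use the first term of the series (\ref{canon}) for $r\le1$, and any term with $nb\ge\rho$ for $r\ge1$.

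Let $Y\ne0$ be a real spherical harmonic of degree $\ell$, and let $s=\rho+i\lambda_\ell$ be the zero given by Lemma~\ref{lem:zeros}. The following integral converges absolutely, and by (\ref{FH}),
\[
\iint e^{-trw}\,r^{s}\,Y(\hx)\,\frac{dr}{r}\,d\sigma(\hx)=\Gamma(s)\,t^{-s}\,\Phi_\ell(s)\,Y(\hc)=0 .
\]
Taking real parts, we see that the normalization is preserved when $h(r)$ is replaced by
\[
h(r)+\epsilon\,r^\rho\cos(\lambda_\ell\log r)\,Y(\hx).
\]
This function is positive if $|\epsilon|\max|Y|<\epsilon_0$. Perturbations of different degrees are linearly independent, and those of degree zero are rotation invariant. The set of base measures is convex because the normalization condition is affine in $\mu$. This proves the last assertion of the theorem.

\medskip
\emph{The remaining compound Poisson and gamma cases.} Let $\nu$ solve (\ref{Nneg}) with $a=-b<0$. Letting $t\to\infty$ shows that its atom at $\bu=\bm0$ has mass one. Taking $t=1/r_0$ and using $w\le1+2|\gamma|$ then gives
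\begin{equation}\label{growth1}
\nu(0<r\le r_0)\le e^{1+2|\gamma|}\big(e^{\kappa r_0^b/b}-1\big)\le Cr_0^b\qquad(0<r_0\le1).
\end{equation}
In the same way, any solution of (\ref{Nzero}) satisfies
\begin{equation}\label{growth2}
\nu(0<r\le r_0)\le e^{1+2|\gamma|}\,r_0^\kappa\qquad(r_0>0).
\end{equation}

Let $\nu$ and $\nu'$ be two solutions of the same equation, and let $Y$ be a real spherical harmonic of degree $\ell$. Let $\Delta$ be the image of $Y(\hx)(\nu-\nu')$ on $\{r>0\}$ under $y=\log r$. Let $\eta$ be the image of $G_\ell(z)\sigma$ under $\log w$. Then $\Delta$ is locally finite, $\eta$ has compact support, and $\tilde\eta=\Phi_\ell$. Subtract the equations for $\nu$ and $\nu'$, multiply by $Y(\hc)$, and integrate over $\hc$. By (\ref{FH}),
\[
\int\exp(-te^y)\,(\Delta*\eta)(dy)=0\qquad(t>0),
\]
with absolute convergence. Uniqueness of the Laplace transform gives $\Delta*\eta=0$.

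If $a=-b<0$ and $b>\rho$, Lemma~\ref{lem:zeros} shows that $\tilde\eta$ has no zeros in $\re s\ge b$. By (\ref{growth1}) and Lemma~\ref{lem:carleman}, $\Delta=0$.

If $a=0$ and $\kappa\ne\rho$, then (\ref{growth2}) shows that $e^{-\kappa y}\Delta$ has uniformly bounded variation on unit intervals, so it is a tempered distribution. Its convolution with $e^{-\kappa y}\eta$ vanishes. Its Fourier transform is therefore annihilated by the smooth function $\lambda\mapsto\Phi_\ell(\kappa+i\lambda)$, which has no zeros by Lemma~\ref{lem:zeros}. Again $\Delta=0$.

Since $Y$ was arbitrary, $\nu=\nu'$ in both cases.

\medskip
\emph{The Poisson and log-normal cases.} After a positive function of $\bx$ is absorbed into the base measure, the normalization condition takes the form
\[
\int e^{\theta y}e^{kz}\,d\nu=L(\theta)\qquad\text{for all }\theta\in\R\text{ and all }\hc .
\]
In the Poisson case, (\ref{poisson}) gives $y=r/(\phi\alpha^2)$, $k=\alpha^2y$, $\theta=\log\Lambda$ and $L(\theta)=\exp(e^\theta)$. In the log-normal case, $y=\log\|\bx\|$, $k=1/\phi$, $\theta=\phi^{-1}\log\|\bc\|$ and $L(\theta)=e^{\phi\theta^2/2}$. For each $\hc$, the function $L$ determines the image of $e^{kz}\nu$ under $y$. In the Poisson case this image is $\sum_{j\ge0}\delta_j/j!$, so $\nu$ is carried by integer values of $y$ and has a unit atom at $\bu=\bm0$.

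Let $S=\{j\}$ with $j\ge1$ in the Poisson case, and let $S$ be any bounded Borel set in the log-normal case. On $\{y\in S\}$ the concentration $k$ is a positive constant, and $\int_{y\in S}e^{kz}d\nu$ is determined for every $\hc$. The multipliers $E_\sigma[G_\ell(z)e^{kz}]$ are positive: this follows from (\ref{Rod}) for $d\ge2$, and they equal $\cosh k$ and $\sinh k$ for $d=1$. By (\ref{FH}), $\int_{y\in S}Y(\hx)\,d\nu$ is then determined for every spherical harmonic $Y$. Hence $\nu$ is unique.

\medskip
\emph{The Gaussian case.} Equation (\ref{Npos}) reads $\int e^{\langle\bu,\by\rangle}d\nu=\exp(\phi\|\by\|^2/2)$ for all $\by\ne\bm0$. A measure on $\R^d$ is determined by its Laplace transform on an open set, so $\nu$ is unique. This completes the proof of Theorem~\ref{thm:unique}.

\end{document}
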